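# A short proof of convergence and error estimates for the first-order SAV scheme

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the error estimate of Shen and Xu for the first-order scalar auxiliary variable (SAV) scheme applied to $H^{-1}$ gradient flows in dimensions $d\le3$. It rests on one stability inequality, obtained by testing one equation once. The same inequality gives their convergence theorem for this flow, in stronger norms and without compactness. We assume that the potential is $C^3$ and bounded below and that the flow has a strong solution; no growth condition is needed. The error estimate, stated for small time steps, also requires the time derivatives on its right-hand side to be square integrable. The argument extends to strong solutions of $L^2$ gradient flows.

**Key words.** scalar auxiliary variable, gradient flows, error estimates, Cahn–Hilliard, Allen–Cahn

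**AMS subject classifications.** 65M12, 65M15, 35K35, 35K55

## 1. Introduction

The purpose of this paper is to simplify the analysis given by Shen and Xu [6] of the SAV scheme introduced in [7].

Let $\Omega\subset\mathbb R^d$, $d\le3$, be a smooth bounded domain or a periodic box. Let $\lambda\ge0$, $F\in C^3(\mathbb R)$, and $g=F'$. We assume that $\int_\Omega F(v)\,dx$ is bounded below, and add a constant to $F$ so that
$$R(v):=\Big(\int_\Omega F(v)\,dx\Big)^{1/2}\ge c_0>0 .$$
The gradient flow is
$$u_t=\mathcal G\mu,\qquad \mu=-\Delta u+\lambda u+g(u),\qquad u(0)=u^0. \tag{1.1}$$
For the $H^{-1}$ flow, $\mathcal G=\Delta$, with periodic or homogeneous Neumann conditions on $u$ and $\mu$. For the $L^2$ flow, $\mathcal G=-I$, with periodic, homogeneous Neumann, or homogeneous Dirichlet conditions on $u$. We put $r(t)=R(u(t))$.

For a time step $\tau$, write $t_n=n\tau$, $N=\lfloor T/\tau\rfloor$, and $\delta v^n=v^{n+1}-v^n$. The scheme starts from $u^0$ and $r^0=R(u^0)$, and reads
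$$\delta u^n=\tau\mathcal G\mu^{n+1},\qquad \mu^{n+1}=-\Delta u^{n+1}+\lambda u^{n+1}+\xi^ng(u^n), \tag{1.2a}$$
$$\xi^n=\frac{r^{n+1}}{R(u^n)},\qquad \delta r^n=\frac{(g(u^n),\delta u^n)}{2R(u^n)}. \tag{1.2b}$$
Since $\xi^n(g(u^n),\delta u^n)=2r^{n+1}\delta r^n$, the quantity $\tilde E^n=\frac12\|\nabla u^n\|^2+\frac\lambda2\|u^n\|^2+(r^n)^2$ obeys the familiar energy law
$$\delta\tilde E^n+\tfrac12\|\nabla\delta u^n\|^2\le(\mu^{n+1},\delta u^n)=\tau(\mu^{n+1},\mathcal G\mu^{n+1})\le0. \tag{1.3}$$

The main result of [6], Theorem 4.1 there, concerns the $H^{-1}$ flow. It assumes that $u^0\in H^4$, that $g'$ and $g''$ grow polynomially (with exponents below $4$ and $3$ if $d=3$), and that
$$u\in L^\infty(0,T;W^{1,\infty}),\quad u_t\in L^\infty(0,T;H^{-1})\cap L^2(0,T;H^1),\quad u_{tt}\in L^2(0,T;H^{-1}). \tag{1.4}$$
With $e^n=u^n-u(t_n)$, its conclusion is that for $n\le N$,
$$\tfrac12\|\nabla e^n\|^2+\tfrac\lambda2\|e^n\|^2+|r^n-r(t_n)|^2\le C\exp\Big(\frac{t_n}{1-C\tau}\Big)\tau^2\int_0^{t_n}\big(\|u_{tt}\|_{H^{-1}}^2+\|u_t\|_{H^1}^2\big)dt. \tag{1.5}$$
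The proof first bounds $u^n$ in $H^2$ by interpolation inequalities that depend on the dimension and the growth exponents. It then estimates three coupled error equations, for $u$, $\mu$, and $r$, with four truncation errors. Convergence without (1.4) is proved separately by compactness. The three coupled equations remain in use in recent work such as [3].

Our proof has three steps.

- By Taylor's formula, $|r^n-R(u^n)|$ is controlled by the sum of the squared increments of $u^n$. Hence $r$ needs no error equation.
- A single test of the equation for $e^n$ controls $\|e^n\|_{H^1}^2$, $\sum_j\|\delta e^j\|_{H^1}^2$, and $\tau\|e^n\|_{H^3}^2$ together. The second quantity, with (1.3), makes the Taylor remainder a linear term in Gronwall's inequality.
- The third quantity keeps $u^n$ bounded in $H^2$, by induction on $n$.

The first step is not new. The closest earlier work is that of Ma, Qiu, and Yang [4], who credit an analysis of invariant energy quadratization by Zhang and Yang as their inspiration. They eliminate $r^n$ by the same expansion [4, (2.18)], and also split the increments into those of the error and those of the solution. The expansion appears as well in [5, Remark 3.1] and, over one step, in [2]. The aim of [4] is polynomial dependence on the interface width, which we do not address. That paper assumes $g,g',g''$ globally bounded, uses a four-step argument coupling $H^{-1}$ and $H^1$ estimates, and obtains first order in $\ell^\infty(H^{-1})\cap\ell^2(H^1)$. Induction on a norm of the error is also a standard device; see [1] for SAV methods.

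Our contribution is to reduce these ideas to one inequality, Proposition 2.2. It yields (1.5) without the growth conditions, and it also yields the convergence theorem. No result of [6] is used in the proofs.

Section 2 proves the stability inequality. Sections 3 and 4 deduce convergence and the error estimate; the proof of the latter needs only section 2. Section 5 treats the $L^2$ flow, and section 6 contains closing comments.

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2$ inner product and norm. Let $\Lambda=I-\Delta$ with the given boundary condition, $V^k=D(\Lambda^{k/2})$, and $\|v\|_k=\|\Lambda^{k/2}v\|$, with $V^{-k}$ the dual of $V^k$. These norms increase with $k$, and $\|\Delta v\|_{k-2}\le\|v\|_k$. By elliptic regularity, $\|\cdot\|_k$ is equivalent to the $H^k$ norm on $V^k$ for $k\ge0$. The space $V^2$ consists of the $H^2$ functions satisfying the boundary condition. Unless stated otherwise, $C$ depends only on $\Omega,F,\lambda,T$ and a number $K$ specified below.

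## 2. A stability estimate

In sections 2–4 we take $\mathcal G=\Delta$. A *strong solution* is a solution of (1.1) with
$$u\in C([0,T];V^2)\cap L^2(0,T;V^4),\qquad u_t\in L^2(0,T;L^2).$$
This is the class used in [6], where existence under the growth conditions is quoted from [8]. It also follows directly from (1.4); see Remark 4.2. We may write (1.1) as
$$u_t+\Lambda^2u=P(u):=u+\Delta\big((\lambda-2)u+g(u)\big). \tag{2.1}$$

Let $v,w\in V^2$ have norms at most $K+1$. Then $g(v)\in V^2$, and
$$\|g(v)\|_2\le C,\qquad \|g(v)-g(w)\|_k\le C\|v-w\|_k\quad(k=0,1), \tag{2.2}$$
$$\|g(v)-g(w)\|_2\le\varepsilon+C_\varepsilon\|v-w\|_2\quad\text{for every }\varepsilon>0. \tag{2.3}$$
These follow from $H^2\subset L^\infty$, $H^1\subset L^4$, and the formulas
$$\nabla g(v)=g'(v)\nabla v,\qquad \Delta g(v)=g'(v)\Delta v+g''(v)|\nabla v|^2.$$
Indeed, the first formula shows that $g(v)$ inherits the boundary condition. For $k=1$ we use $\|(g'(v)-g'(w))\nabla w\|\le C\|v-w\|_{L^4}\|\nabla w\|_{L^4}$. For (2.3) we use that $|g''(a)-g''(b)|\le\varepsilon+C_\varepsilon|a-b|$ on a compact interval, by uniform continuity.

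The scheme is uniquely solvable. With $b=g(u^n)/(2R(u^n))$ and $M=I-\tau\mathcal G(\lambda-\Delta)$, equation (1.2a) says that $u^{n+1}=M^{-1}(u^n+2\tau r^{n+1}\mathcal Gb)$. Then (1.2b) is a linear equation for $r^{n+1}$ with coefficient $1-2\tau(b,M^{-1}\mathcal Gb)\ge1$. In particular, $u^0\in V^2$ gives $u^n\in V^4$ for $n\ge1$.

### 2.1. A lemma on the auxiliary variable

Put $S_n=\sum_{j<n}\|\delta u^j\|^2$. The following is the expansion of [4], restricted to a bounded set.

**Lemma 2.1.** *If $\|u^j\|_2\le K+1$ for $j\le n$, then*
$$|r^n-R(u^n)|\le CS_n,\qquad |\xi^n-1|\le C(S_n+\|\delta u^n\|).$$

*Proof.* For $\|v\|_2\le K+1$ and $h\in V^2$, the derivatives
$$R'(v)h=\frac{(g(v),h)}{2R(v)},\qquad R''(v)(h,h)=\frac{(g'(v)h,h)}{2R(v)}-\frac{(g(v),h)^2}{4R(v)^3}$$
are bounded by $C\|h\|$ and $C\|h\|^2$. Since $\delta r^j=R'(u^j)\delta u^j$, Taylor's formula gives
$$|\delta r^j-R(u^{j+1})+R(u^j)|\le C\|\delta u^j\|^2,\qquad j<n.$$
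Summing proves the first bound. The second follows from $(\xi^n-1)R(u^n)=r^n-R(u^n)+\delta r^n$. ∎

### 2.2. Comparison with an arbitrary sequence

Let $U^0=u^0\in V^2$ and $U^1,\dots,U^N\in V^3$. Put $Q_n=\sum_{j<n}\|\delta U^j\|^2$, and assume
$$\max_{n\le N}\|U^n\|_2\le K,\qquad Q_N\le K\tau. \tag{2.4}$$
The residual of this sequence in the ordinary semi-implicit Euler scheme is
$$\rho^j=\frac{\delta U^j}\tau-\Delta\big(-\Delta U^{j+1}+\lambda U^{j+1}+g(U^j)\big).$$
The difference $e^j=u^j-U^j$ satisfies $e^0=0$ and
$$\frac{\delta e^j}\tau+\Lambda^2e^{j+1}=f^j:=e^{j+1}+\Delta\Big((\lambda-2)e^{j+1}+g(u^j)-g(U^j)+(\xi^j-1)g(u^j)\Big)-\rho^j. \tag{2.5}$$
Test (2.5) with $2\tau\Lambda^ke^{j+1}$, bound the right-hand side by $\tau\|f^j\|_{k-2}^2+\tau\|e^{j+1}\|_{k+2}^2$, and sum. This gives
$$\|e^n\|_k^2+\sum_{j<n}\big(\|\delta e^j\|_k^2+\tau\|e^{j+1}\|_{k+2}^2\big)\le\tau\sum_{j<n}\|f^j\|_{k-2}^2 \tag{2.6}$$
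for $k=1$, and also for $k=2$ if $U^1,\dots,U^N\in V^4$. Let $X_n$ be the left-hand side for $k=1$, and let
$$\eta_n=\tau\sum_{j<n}\big(\|\rho^j\|_{-1}^2+\|\delta U^j\|^2\big).$$

**Proposition 2.2.** *Assume (2.4). There is $\tau_1>0$, depending only on $K,\Omega,F,\lambda,T$, such that if $\tau\le\tau_1$, $n\le N$, and $\|e^j\|_2\le1$ for all $j<n$, then*
$$X_n+\tau\sum_{j<n}|\xi^j-1|^2\le C\eta_n. \tag{2.7}$$
*If also $\|e^n\|_2\le1$, then $|r^n-R(U^n)|^2\le C\eta_n$.*

*Proof.* The increments $\delta u^j$ have mean zero, so (1.3) and Poincaré's inequality give $S_j\le C$. We also have $S_j\le2X_j+2Q_j$. If $Q_j\le X_j$, multiplying these two bounds gives $S_j^2\le CX_j$. Otherwise $S_j^2\le16Q_j^2\le16K\tau Q_j\le16K\eta_j$. In either case,
$$S_j^2\le C(X_j+\eta_j). \tag{2.8}$$
Since $\|\delta e^j\|^2\le X_{j+1}$, Lemma 2.1 now yields
$$|\xi^j-1|^2\le C\big(X_j+X_{j+1}+\eta_j+\|\delta U^j\|^2\big),\qquad j<n. \tag{2.9}$$
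By (2.2),
$$\|f^j\|_{-1}^2\le C\big(X_j+X_{j+1}+|\xi^j-1|^2+\|\rho^j\|_{-1}^2\big),\qquad j<n.$$
Insert the last two estimates in (2.6). As $\eta_j$ is nondecreasing, we obtain
$$X_m\le C\tau\sum_{j\le m}X_j+C\eta_m,\qquad m\le n.$$
For $C\tau\le\frac12$, the discrete Gronwall inequality gives $X_m\le C\eta_m$ for $m\le n$. Summing (2.9) completes (2.7).

If $\|e^n\|_2\le1$, then Lemma 2.1 and the bound on $R'$ give $|r^n-R(U^n)|\le C(S_n+\|e^n\|)$. The last assertion follows from (2.7) and (2.8). ∎

In both applications below we take
$$K=\max_{[0,T]}\|u(t)\|_2+\int_0^T\|u_t\|^2dt .$$

## 3. Convergence

Comparing the scheme with time averages of $u$ requires no additional regularity.

**Theorem 3.1.** *Let $u$ be a strong solution of the $H^{-1}$ flow. As $\tau\to0$,*
$$\max_{n\le N}\big(\|u^n-u(t_n)\|_2+|r^n-r(t_n)|\big)\to0, \tag{3.1}$$
$$\sum_{n<N}\int_{t_n}^{t_{n+1}}\big(\|u^{n+1}-u(t)\|_{H^4}^2+\|\mu^{n+1}-\mu(t)\|_{H^2}^2\big)dt\to0. \tag{3.2}$$

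*Proof.* Extend $u$ by $u^0$ for $t<0$, and set
$$U^n=\frac1\tau\int_{t_n-\tau}^{t_n}u\,dt,\qquad D_\tau u(t)=\frac{u(t)-u(t-\tau)}\tau=\frac1\tau\int_0^\tau u_t(t-h)\,dh.$$
In $L^2(0,T;L^2)$, the function $D_\tau u$ has norm at most that of $u_t$, and it tends to $u_t$ by continuity of translations. Since $\delta U^j=\int_{t_j}^{t_{j+1}}D_\tau u\,dt$, condition (2.4) holds. Averaging (1.1) gives
$$\rho^j=\frac1\tau\int_{t_j}^{t_{j+1}}\Big(D_\tau u-u_t+\Delta\big(g(u)-g(U^j)\big)\Big)dt.$$
By (2.3) and the uniform continuity of $u$ in $V^2$,
$$\eta_N\le\sigma(\tau):=\tau\sum_{j<N}\|\rho^j\|^2+K\tau^2\to0.$$

Suppose that $\tau\le\tau_1$ and $\|e^j\|_2\le1$ for $j<n$. Proposition 2.2 bounds $\tau\sum_{j<n}(\|e^{j+1}\|_2^2+|\xi^j-1|^2)$ by $C\sigma(\tau)$. Hence (2.6) with $k=2$, together with (2.2) and (2.3), gives
$$\|e^n\|_2^2+\tau\sum_{j<n}\|e^{j+1}\|_4^2\le C\varepsilon^2+C_\varepsilon\sigma(\tau)\quad\text{for every }\varepsilon>0. \tag{3.3}$$
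Choose $\varepsilon$ and then $\tau$ so small that the right-hand side is at most $1$. By induction, $\|e^n\|_2\le1$ and (3.3) hold for all $n\le N$. Letting $\tau\to0$ and then $\varepsilon\to0$ shows that the left-hand side of (3.3) tends to zero uniformly in $n$.

Now (3.1) follows from $\max_n\|U^n-u(t_n)\|_2\to0$ and the last assertion of Proposition 2.2. The piecewise averages $U^{n+1}$ tend to $u$ in $L^2(0,t_N;V^4)$, which proves the first half of (3.2). The second half follows from (2.2), (2.3), (2.7), and
$$\mu^{n+1}-\mu=(\lambda-\Delta)(u^{n+1}-u)+g(u^n)-g(u)+(\xi^n-1)g(u^n).\qquad∎$$

In particular, a strong solution is determined by $u^0$.

*Remark 3.2.* Theorem 3.1 of [6] assumes $u^0\in H^4$ and concerns the two piecewise constant interpolants and the piecewise linear one. All its assertions follow from (3.1) and (3.2). The right-endpoint interpolant of $u^n$ converges strongly in $L^2(0,T;H^4)$. So does the left-endpoint one, which is its translate by $\tau$, completed by $u^0$. The linear interpolant is a pointwise convex combination of the two. The solution in [6] is global, so an incomplete last step is covered by increasing $T$.

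## 4. Error estimate

We now compare the scheme with the values of $u$ at the nodes. Put
$$J(t)=\int_0^t\big(\|u_{tt}\|_{-1}^2+\|u_t\|_1^2\big)ds .$$

**Theorem 4.1.** *Let $u$ be a strong solution of the $H^{-1}$ flow with $J(T)<\infty$. There are $C$ and $\tau_0>0$, depending only on $u^0,\Omega,F,\lambda,T$, such that for $\tau\le\tau_0$ and $n\le N$,*
$$\|u^n-u(t_n)\|_1^2+|r^n-r(t_n)|^2\le C\tau^2J(t_n). \tag{4.1}$$

*Proof.* Both $u_t$ and $P(u)$ are continuous with values in $V^{-1}$. Thus (2.1) holds at every time, and $U^n:=u(t_n)\in V^3$. Condition (2.4) holds by the Cauchy–Schwarz inequality. The equation at $t_{j+1}$ gives
$$\rho^j=-\frac1\tau\int_{t_j}^{t_{j+1}}(t-t_j)u_{tt}\,dt+\Delta\big(g(U^{j+1})-g(U^j)\big).$$
By (2.2),
$$\|\rho^j\|_{-1}+\|\delta U^j\|\le C\int_{t_j}^{t_{j+1}}\big(\|u_{tt}\|_{-1}+\|u_t\|_1\big)dt,$$
and therefore $\eta_n\le C\tau^2J(t_n)$.

If $\tau\le\tau_1$ and $\|e^j\|_2\le1$ for $j<n$, then Proposition 2.2 gives
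$$\|e^n\|_2^2\le X_n/\tau\le C\tau J(T).$$
Choose $\tau_0\le\tau_1$ with $C\tau_0J(T)\le1$. By induction, $\|e^n\|_2\le1$ for all $n\le N$, and Proposition 2.2 yields (4.1). ∎

The Gronwall factor in (1.5) presupposes $C\tau<1$, and it is then at least $1$. So (4.1) implies (1.5) once $C$ is enlarged, in particular to exceed $1/\tau_0$.

*Remark 4.2.* We check that nothing in [6, Theorem 4.1] has been lost. Assume (1.4), and let
$$K'=\|u\|_{L^\infty(0,T;W^{1,\infty})}+\|u_t\|_{L^\infty(0,T;H^{-1})}.$$
These are the norms on which the constant in (1.5) may depend.

(i) *A solution satisfying (1.4) is strong.* Equation (2.1) bounds $u$ in $L^\infty(0,T;V^3)$ in terms of $K'$. Since $\|v\|_2\le\|v\|_{-1}^{1/4}\|v\|_3^{3/4}$,
$$\|u(t)-u(s)\|_2\le C(K')|t-s|^{1/4}. \tag{4.2}$$
Then $P(u)-u_t\in L^2(0,T;L^2)$, so $u\in L^2(0,T;V^4)$.

(ii) *Both $C$ and $\tau_0$ can be chosen to depend on $u$ only through $K'$.* For $w\in L^2(a,b;V^4)\cap H^1(a,b;L^2)$, expanding a square gives
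$$\int_a^b\|w_t\|^2dt\le\|w(a)\|_2^2-\|w(b)\|_2^2+\int_a^b\|w_t+\Lambda^2w\|^2dt.$$
Taking $w=u$ on $(0,T)$ bounds $K$, and hence $C$, in terms of $K'$. Next take $w=u$ on $(0,h)$ and $w=u-u(\cdot-h)$ on $(h,T)$. By (2.1)–(2.3) and (4.2), $u_t(\cdot-h)\to u_t$ in $L^2(0,T;L^2)$ at a rate controlled by $K'$. The same is then true of $\sigma(\tau)\to0$ and of (3.1). So (3.1) supplies the bound $\|e^n\|_2\le1$ below a threshold that depends on $u$ only through $K'$.

(iii) *For $\tau>\tau_0$, the left-hand side of (1.5) is still at most $C\tau^2J(t_n)$, with $C$ depending on $u^0$.* That left-hand side is bounded by (1.3), while $\tau^2J(t_n)\ge\tau_0^2J(\tau_0)$ for $n\ge1$. This suffices unless $J(\tau_0)=0$. In that case $u^0$ is a steady state, and the error vanishes by uniqueness.

## 5. Extension to the $L^2$ gradient flow

Let $\mathcal G=-I$. A strong solution is now a solution in $C([0,T];V^2)\cap L^2(0,T;H^3)$, again the class used in [6]. The equation gives $u_t\in L^2(0,T;H^1)$. Since $u$ takes values in the closed subspace $V^1$, so does $u_t$.

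**Theorem 5.1.** *Let $u$ be a strong solution of the $L^2$ flow. Then (3.1) holds, and so does (3.2) with $H^3,H^1$ in place of $H^4,H^2$. If moreover $u_{tt}\in L^2(0,T;L^2)$, there are $C$ and $\tau_0>0$, depending only on $u^0,\Omega,F,\lambda,T$, such that for $\tau\le\tau_0$ and $n\le N$,*
$$\|u^n-u(t_n)\|_1^2+|r^n-r(t_n)|^2\le C\tau^2\int_0^{t_n}\big(\|u_{tt}\|^2+\|u_t\|^2\big)dt. \tag{5.1}$$

This contains Theorems 3.2 and 4.2 of [6].

*Proof.* For $U^j\in V^2$ with $U^0=u^0$ and (2.4), put $\rho^j=\delta U^j/\tau+(\lambda-\Delta)U^{j+1}+g(U^j)$. Then
$$\frac{\delta e^j}\tau+\Lambda e^{j+1}=f^j:=(1-\lambda)e^{j+1}-g(u^j)+g(U^j)-(\xi^j-1)g(u^j)-\rho^j. \tag{5.2}$$
The same test gives (2.6) with $k\pm1$ in place of $k\pm2$, provided the right-hand sides lie in $V^{k-1}$. Define $X_n$ accordingly, and use $\|\rho^j\|$ in $\eta_n$.

For all three boundary conditions, $\|g(v)\|\le C$ and the Lipschitz bounds in (2.2) remain valid. Moreover, (1.3) now gives $S_n\le C\tau$ directly. Thus Proposition 2.2 holds with the same proof.

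For $U^n=u(t_n)$,
$$\rho^j=-\frac1\tau\int_{t_j}^{t_{j+1}}(t-t_j)u_{tt}\,dt-g(U^{j+1})+g(U^j),$$
so $\eta_n$ is bounded by the right-hand side of (5.1). We still have $\|e^n\|_2^2\le X_n/\tau$, and the induction of section 4 proves (5.1).

For convergence, take the averages $U^n$ of section 3. Since $D_\tau u\to u_t$ in $L^2(0,T;V^1)$, the calculation there gives
$$\sigma(\tau):=\tau\sum_{j<N}\|\rho^j\|_1^2+K\tau^2\to0.$$
Suppose $\|e^j\|_2\le1$ for $j<n$. Under Dirichlet conditions $f^j$ need not lie in $V^1$, but $f^j-c^j$ always does, where $c^j=(1-\xi^j)g(0)$. Write $e=z+y$, where $z$ and $y$ start from zero and solve (5.2) with right-hand sides $f^j-c^j$ and $c^j$.

Proposition 2.2 and (2.2) give $\tau\sum_{j<n}\|f^j-c^j\|_1^2\le C\sigma(\tau)$. The estimate with $k=2$ therefore yields
$$\|z^n\|_2^2+\tau\sum_{j<n}\|z^{j+1}\|_3^2\le C\sigma(\tau).$$
Lemma 2.1 and $S_n\le C\tau$ give $\tau\sum_{j<n}|c^j|^2\le C\tau^2$. The estimate with $k=1$ therefore yields
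$$\tau\|y^n\|_2^2+\sum_{j<n}\|\delta y^j\|_1^2\le C\tau^2.$$
By elliptic regularity, $\|y^{j+1}\|_{H^3}\le C(|c^j|+\|\delta y^j\|_1/\tau)$. Altogether,
$$\|e^n\|_2^2+\tau\sum_{j<n}\|e^{j+1}\|_{H^3}^2\le C(\sigma(\tau)+\tau).$$
This replaces (3.3), and the proof ends as in section 3. ∎

## 6. Concluding remarks

For strong solutions, convergence and the first-order error estimate come from one stability inequality, applied to time averages and to nodal values of the solution. Growth conditions on the potential help to guarantee that a strong solution exists, but the analysis of the scheme does not need them.

We have not treated the result of [6] on $L^2$ flows with data only in $H^1$ (Theorem 3.3 there), nor the extensions sketched in its section 5. Our argument uses the dissipation term $\sum_j\|\delta e^j\|_1^2$ of the backward Euler method, so it does not apply as it stands to the Crank–Nicolson scheme.
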